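# Uniform and Sharp Sample Error Bounds for Vector-Valued Regularized Least-Squares and Spectral Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract—** *Liu and Liao bounded the sample error of the vector-valued regularized least-squares algorithm (RLS), in the norm of the reproducing kernel Hilbert space (RKHS), by $6\kappa D\log(2/\delta)/(\sqrt n\lambda)$ for a parameter $\lambda$ fixed in advance. We strengthen this theorem in two directions, with no further assumption on the kernel or the distribution. First, a bound of order $\kappa D\sqrt{\log(2/\delta)}/(\sqrt n\lambda)$ holds for all $\lambda>0$ at once, and the same event covers every iterated Tikhonov scheme and every gradient descent schedule with steps at most $\kappa^{-2}$. Second, we bound the sample error of any continuous spectral filter by an operator modulus of continuity. For filters that are regular near zero and infinity, we prove a matching lower bound against all estimators, jointly in $n$, $\lambda$ and $\delta$. In particular, one corner in the filter costs exactly an iterated logarithm. We also find the best mean-square constant for every filter shape, and give consequences for the total error and for multi-class classification.*

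**Keywords:** Sample error, vector-valued regularized least-squares algorithm, regularization path, operator modulus of continuity, multi-class classification

## 1. Introduction

The error of a regularized kernel method is usually split into a sample error and an approximation error, and for real outputs both parts have a long history [1]–[6]. In [1], the sample error of RLS in the RKHS norm is shown to be of order $1/(\sqrt n\lambda)$ for each fixed $\lambda$. In [2], a perturbation argument treats all $\lambda$ together, at the larger order $1/(\sqrt n\lambda^{3/2})$. In [3]–[5], RLS is placed in the wider class of spectral algorithms. In [6], sharp prediction errors of such algorithms are derived under conditions on the distribution.

Learning in a vector-valued RKHS was developed in [7]. In [8], [9], rates are proved under a trace condition on the kernel. In [10], [11], optimal rates are proved under source and capacity conditions when the kernel is a scalar kernel times a fixed operator. Two results closer to ours require only a bounded kernel. Liu and Liao [12] extend [1] to outputs in $\mathbb R^d$: for fixed $\lambda$, with confidence $1-\delta$,

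$$\|f_{\mathbf z,\lambda}-f_\lambda\|_K\le \frac{6\kappa D\log(2/\delta)}{\sqrt n\,\lambda}.\tag{1}$$

Park and Muandet [13] allow Hilbert space outputs and obtain the factor $\delta^{-1/2}$ in place of $6\log(2/\delta)$.

Neither result applies when $\lambda$ is chosen from the data, and both proofs are specific to RLS. The usual way around these restrictions is to show that the empirical covariance operator converges in norm, but for general operator-valued kernels this is false (Remark 1). In this paper, we remove both restrictions without such convergence. We first prove a bound that holds along the whole regularization path and has the optimal order for a single $\lambda$. We then bound the sample error of an arbitrary continuous filter and prove matching lower bounds. To our knowledge, these results are new even for scalar kernels.

Section 2 fixes the setting. Section 3 states and discusses the error bounds, Section 4 applies them to classification, and Section 5 concludes. The longer proofs are in the appendices.

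## 2. Preliminaries and Notations

Let $\mathcal X$ be a measurable space and $\mathcal Y$ a separable real Hilbert space with norm $|\cdot|$, for example $\mathbb R^d$. The sample $\mathbf z=\{z_i=(x_i,y_i)\}_{i=1}^n$ is drawn independently from a distribution $\rho$ on $\mathcal Z=\mathcal X\times\mathcal Y$. We write $\rho_{\mathcal X}$ for the marginal and $f_\rho(x)=\mathbb E[y\mid x]$ for the regression function.

### 2.1 Vector-Valued RKHS

Let $K$ be an operator-valued positive definite kernel whose RKHS $\mathcal H_K$ is separable and consists of measurable functions. With $K_x=K(\cdot,x)$, we have $f(x)=K_x^*f$. Fix $\kappa,D>0$. The pair $(K,\rho)$ is *admissible* if $\|K(x,x)\|\le\kappa^2$ for all $x$ and $|y|\le D$ almost surely. All pairs below are admissible. In particular, $|f(x)|\le\kappa\|f\|_K$.

Let $L^2=L^2(\mathcal Z,\rho;\mathcal Y)$, with norm $\|\cdot\|_2$, and let $Y\in L^2$ be the function $(x,y)\mapsto y$. Define $S:\mathcal H_K\to L^2$ by $(Sf)(x,y)=f(x)$. Define $S_{\mathbf x}:\mathcal H_K\to\mathcal Y^n$ by $S_{\mathbf x}f=(f(x_i))_i$, where the inner product of $\mathcal Y^n$ carries the factor $1/n$. Put

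$$T=S^*S,\qquad b=S^*Y=\int K_xy\,d\rho,\qquad T_{\mathbf x}=S_{\mathbf x}^*S_{\mathbf x},\qquad b_{\mathbf z}=\frac1n\sum_{i=1}^nK_{x_i}y_i.$$

The spectra of $T$ and $T_{\mathbf x}$ lie in $[0,\kappa^2]$.

*Remark 1:* Let $\mathcal Y=\ell^2$, let $x\in\{0,1\}^{\mathbb N}$ consist of independent fair bits, and let $K(x,x')=\operatorname{diag}(x_kx'_k)$. Then $\|T_{\mathbf x}-T\|=1/2$ almost surely for every $n$, because some coordinate vanishes in all $n$ inputs.

### 2.2 Vector-Valued RLS and Spectral Algorithms

A *filter* is a continuous function $g:[0,\kappa^2]\to\mathbb R$. Its estimator and the data-free limit of that estimator are

$$f_{\mathbf z,g}=g(T_{\mathbf x})b_{\mathbf z},\qquad f_g=g(T)b.$$

The *sample error* is $\|f_{\mathbf z,g}-f_g\|_K$. We associate with $g$ the functions

$$\varphi(t)=t\,g(t),\qquad \chi(v)=v\,g(v^2).$$

The spectral theorem gives

$$\|f_{\mathbf z,g}-f_g\|_K\le 2D\max_{|v|\le\kappa}|\chi(v)|\le2\kappa D\|g\|_\infty.\tag{2}$$

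A continuous function $g$ on $[0,\infty)$ is called a *shape*. It generates the filters $g_\lambda(t)=\lambda^{-1}g(t/\lambda)$, and we then write $f_{\mathbf z,\lambda}$ and $f_\lambda$ for the estimator and its limit. RLS has the shape $1/(1+t)$, and gradient flow has the shape $(1-e^{-t})/t$.

For $\varphi\in C^2[0,\kappa^2]$, let $\varphi[s,r]=\int_0^1\varphi'((1-\theta)s+\theta r)\,d\theta$ be the divided difference, and set

$$V(g)=\max_s|\varphi[s,\kappa^2]|+\int_0^{\kappa^2}\max_s|\partial_r\varphi[s,r]|\,dr,$$

with maxima over $s\in[0,\kappa^2]$. Since $g(s)=\varphi[s,0]$, we have $\|g\|_\infty\le V(g)$. If $\varphi'$ is nonnegative, nonincreasing and convex, both maxima occur at $s=0$, and so $V(g)=g(0)$. This applies to the following algorithms, because the derivatives of $1-\varphi$ alternate in sign.

| Algorithm | $1-\varphi(t)$ | $V(g)$ |
|---|---|---|
| RLS | $\lambda/(t+\lambda)$ | $1/\lambda$ |
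| Iterated Tikhonov | $\prod_j\lambda_j/(t+\lambda_j)$ | $\sum_j1/\lambda_j$ |
| Gradient descent, $0<\eta_j\le\kappa^{-2}$ | $\prod_j(1-\eta_jt)$ | $\sum_j\eta_j$ |
| Gradient flow | $e^{-t/\lambda}$ | $1/\lambda$ |

### 2.3 Operator Moduli of Continuity

For a continuous function $F$ on a closed interval $I$, define, as in [14],

$$\Omega_{F,I}(\varepsilon)=\sup\|F(A)-F(B)\|,\qquad \|F\|_{\mathrm{OL}(I)}=\sup_{\varepsilon>0}\frac{\Omega_{F,I}(\varepsilon)}{\varepsilon}.$$

The first supremum is over real symmetric matrices of any size with spectra in $I$ and $\|A-B\|\le\varepsilon$. It does not change if bounded self-adjoint operators are allowed, as one sees by taking strong limits of finite-dimensional compressions. The function $F$ is *operator Lipschitz* if $\|F\|_{\mathrm{OL}(I)}<\infty$.

We use three standard facts.

- $\Omega_F$ is nondecreasing and subadditive. Hence $\Omega_F(a\varepsilon)\le(1+a)\Omega_F(\varepsilon)$ for $a\ge0$.
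- $\Omega_{FG}\le\|F\|_\infty\Omega_G+\|G\|_\infty\Omega_F$ and $\Omega_{F\circ G}\le\Omega_F\circ\Omega_G$.
- If $F',F''\in L^2(\mathbb R)$, then $F'$ has an integrable Fourier transform, so $F$ is operator Lipschitz. In particular, smooth functions are operator Lipschitz on compact intervals.

## 3. Error Bounds for Vector-Valued RLS and Spectral Regression

### 3.1 A Bound for All Parameters at Once

Throughout, let

$$r_n=8\kappa D\sqrt{\frac{\log(256/\delta)}n}.$$

**Theorem 1:** Let $n\ge1$ and $0<\delta<1$. There is an event of probability at least $1-\delta$ on which every filter with $\varphi\in C^2[0,\kappa^2]$ satisfies

$$\|f_{\mathbf z,g}-f_g\|_K\le r_nV(g).$$

In particular, with confidence $1-\delta$, RLS satisfies

$$\|f_{\mathbf z,\lambda}-f_\lambda\|_K\le\frac{8\kappa D\sqrt{\log(256/\delta)}}{\sqrt n\,\lambda}\qquad\text{for all }\lambda>0\text{ simultaneously}.\tag{3}$$

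*Proof:* See Appendix A. ∎

The parameter, the step sizes and the stopping time may therefore depend on the data in any way. For $\delta\le0.03$, the right side of (3) is also numerically smaller than that of (1).

For one fixed $\lambda$, the square root of the logarithm can already be extracted from the argument of [1], [12]. The main content of Theorem 1 is that uniformity costs only a constant. A union bound over a geometric grid of parameters would cost a factor $\sqrt{\log\log n}$. The method of [2] costs a factor $\kappa/\sqrt\lambda$ and needs $\|T_{\mathbf x}-T\|\to0$. Note also that $f_\rho$ need not belong to $\mathcal H_K$.

### 3.2 The Sharp Bound for a Given Filter

We next drop all smoothness requirements on the filter.

**Theorem 2:** Let $g$ be any filter, and put $M=\|\varphi\|_{\mathrm{OL}([0,\kappa^2])}\in[0,\infty]$. Let $n\ge1$, $0<\delta<1$ and $\varepsilon=\sqrt{\log(9/\delta)/n}$. With confidence $1-\delta$,

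$$\|f_{\mathbf z,g}-f_g\|_K\le\min\Big\{18D\,\Omega_{\chi,[-\kappa,\kappa]}(\kappa\varepsilon),\ 10M\kappa D\varepsilon\Big\}.\tag{4}$$

Moreover,

$$\big(\mathbb E\|f_{\mathbf z,g}-f_g\|_K^2\big)^{1/2}\le\frac{M\kappa D}{\sqrt n}.\tag{5}$$

*Proof:* See Appendix B. ∎

The modulus in (4) gives the true worst-case order for a wide class of shapes.

**Definition 1:** A shape $g\not\equiv0$ is *tame* if $g=g_0+g_1$, where $g_1$ is continuous with compact support in $(0,\infty)$, and $\chi_0(v)=vg_0(v^2)$ is bounded and operator Lipschitz on $\mathbb R$.

The shapes of RLS and gradient flow are tame. They remain tame after any continuous change, however rough, on a compact subinterval of $(0,\infty)$.

**Theorem 3:** Let $g$ be a tame shape. There are $c_1,c_2>0$, depending only on $g$, with the following property. For $n\ge1$, $0<\lambda\le c_1\kappa^2$ and $0<\delta\le1/8$, put

$$\mathcal R=\frac D{\sqrt\lambda}\,\Omega_{\chi,\mathbb R}\left(\kappa\sqrt{\frac{\log(1/\delta)}{n\lambda}}\right).$$

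(i) For every admissible pair, $\|f_{\mathbf z,\lambda}-f_\lambda\|_K\le36\mathcal R$ with confidence $1-\delta$.

(ii) There are a finite output dimension $d$, a kernel on three points and two admissible distributions such that every estimator $\tilde f_{\mathbf z}$ satisfies $\|\tilde f_{\mathbf z}-f_\lambda\|_K\ge c_2\mathcal R$ with probability at least $\delta$ under one of the two distributions.

*Proof:* See Appendix C. ∎

Thus, up to a constant, each such algorithm is a minimax estimator of its own limit at every sample size and confidence level in this range. For RLS, $\chi(v)=v/(1+v^2)$ is bounded and operator Lipschitz, so

$$\mathcal R\asymp\min\left\{\frac{\kappa D\sqrt{\log(1/\delta)}}{\sqrt n\,\lambda},\ \frac D{\sqrt\lambda}\right\}.$$

Hence (3), together with (2), cannot be improved in order even at a single $\lambda$. A filter with a corner behaves differently.

**Corollary 1:** Let $g_\lambda(t)=1/\max\{t,\lambda\}$. In the range of Theorem 3, if $n\lambda\ge16\kappa^2\log(1/\delta)$, then

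$$\mathcal R\asymp\frac{\kappa D\sqrt{\log(1/\delta)}}{\sqrt n\,\lambda}\,\log\log\frac{n\lambda}{\kappa^2\log(1/\delta)}.$$

*Proof:* Smoothing the corner inside $[1/2,2]$ shows that $g(t)=1/\max\{t,1\}$ is tame. Let $I=[1/4,4]$ and $\varepsilon\le1/4$. Inequality (13) in Appendix C and the identity $g(t)=\chi(\sqrt t)/\sqrt t$ give $\Omega_{\chi,\mathbb R}(\varepsilon)\asymp\Omega_{g,I}(\varepsilon)$.

Since $2tg(t)=t+1-|t-1|$, the rules of Section 2.3 show that this is comparable to the operator modulus of $|t|$ on a fixed interval around zero. By [14, Section 6], that modulus has exact order $\varepsilon\log(2+\log(1/\varepsilon))$. ∎

The constant in (5) is also best possible, already for scalar kernels and noiseless outputs.

**Theorem 4:** For every shape $g$,

$$\sup_{K,\rho,n,\lambda}\ \frac{\sqrt n\,\lambda}{\kappa D}\big(\mathbb E\|f_{\mathbf z,\lambda}-f_\lambda\|_K^2\big)^{1/2}=\|\varphi\|_{\mathrm{OL}([0,\infty))},\tag{6}$$

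where both sides may be infinite.

More precisely, let $0\le M'<\|\varphi\|_{\mathrm{OL}([0,\infty))}$ and $0<\delta<1$. For every sufficiently small $\lambda$, there is an admissible pair with a scalar kernel, finite $\mathcal X$, $y\equiv D$ and $f_\rho\in\mathcal H_K$ such that, for all large $n$,

$$\mathbb P\left(\|f_{\mathbf z,\lambda}-f_\lambda\|_K>\frac{M'\kappa D}{\sqrt n\,\lambda}\right)\ge1-\delta.$$

*Proof:* See Appendix D. ∎

For RLS the right side of (6) equals $1$, and the upper bound in that case is the second-moment estimate underlying [13]. Analyses such as [3] assume that $\varphi$ is Lipschitz. Theorem 4 shows that this does not suffice for a bound of the form (1), even when $d=1$, since $\min\{t,1\}$ is Lipschitz but not operator Lipschitz.

### 3.3 The Total Error

Theorem 1 gives a total error bound for a parameter chosen by Lepskii's balancing rule (see [15]). Let $\Lambda=\{2^{-j}\kappa^2:j\ge0\}$. Let $\hat\lambda$ be the largest $\lambda\in\Lambda$ such that

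$$\|f_{\mathbf z,\lambda}-f_{\mathbf z,\mu}\|_K\le4r_n/\mu\qquad\text{for all }\mu\in\Lambda\text{ with }\mu\le\lambda,$$

and put $\hat\lambda=\kappa^2$ if there is none.

**Corollary 2:** Suppose that $f_\rho\in\mathcal H_K$, and that $V(g_\lambda)\le1/\lambda$ and $\|f_\lambda-f_\rho\|_K\le c\lambda^\beta$ for $0<\lambda\le\kappa^2$, where $c,\beta>0$. If $r_n\le c\kappa^{2\beta+2}$, then with confidence $1-\delta$,

$$\|f_{\mathbf z,\hat\lambda}-f_\rho\|_K\le12\,c^{\frac1{\beta+1}}\,r_n^{\frac\beta{\beta+1}}.\tag{7}$$

*Proof:* Put $\lambda_*=(r_n/c)^{1/(\beta+1)}$ and take $\lambda_0\in\Lambda\cap(\lambda_*/2,\lambda_*]$. On the event of Theorem 1, every $\mu\le\lambda_0$ satisfies

$$\|f_{\mathbf z,\mu}-f_\rho\|_K\le r_n/\mu+c\mu^\beta\le2r_n/\mu.$$

So $\lambda_0$ passes the test, and $\hat\lambda\ge\lambda_0$. The error at $\hat\lambda$ is then at most $4r_n/\lambda_0+2r_n/\lambda_0\le12r_n/\lambda_*$. ∎

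*Remark 2:* The power of $n$ in (7) is that of [12, Theorem 2]. The confidence factor drops from order $\log(2/\delta)$ to order $(\log(2/\delta))^{\beta/(2\beta+2)}$, and $c,\beta$ need not be known. Under additional capacity conditions, [8], [10], [11] give faster total rates, which we do not claim to improve.

*Remark 3:* For RLS, $\|f_\lambda-f_\rho\|_K\ge\lambda\|f_\rho\|_K/(\kappa^2+\lambda)$, so $\beta>1$ forces $f_\rho=0$. For gradient flow and $f_\rho=T^\beta h$, the hypothesis holds for every $\beta>0$ with $c=(\beta/e)^\beta\|h\|_K$.

## 4. Application to Multi-Class Classification

We code the $d$ classes by the standard basis of $\mathbb R^d$. Then $D=1$, and the components of $f_\rho$ are the conditional class probabilities. For $f:\mathcal X\to\mathbb R^d$, let $c_f(x)$ be the first index of a largest component of $f(x)$, and let $\operatorname{gap}_f(x)$ be the difference between the two largest components. Let $R$ denote the misclassification probability. The rule $c_{f_\rho}$ is a Bayes rule. We use the usual comparison argument for plug-in rules [16].

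**Proposition 1:** With confidence $1-\delta$, all filters in Theorem 1 satisfy

$$\rho_{\mathcal X}\big(c_{f_{\mathbf z,g}}\ne c_{f_g}\big)\le\rho_{\mathcal X}\big(\operatorname{gap}_{f_g}\le\sqrt2\,\kappa r_nV(g)\big).$$

*Proof:* Let $f,h\in\mathcal H_K$ and $k=c_f(x)\ne l=c_h(x)$. Since $f^k(x)\ge f^l(x)$,

$$\operatorname{gap}_h(x)\le h^l(x)-h^k(x)\le\sqrt2\,|f(x)-h(x)|\le\sqrt2\,\kappa\|f-h\|_K.\tag{8}$$

Now apply Theorem 1. ∎

**Corollary 3:** In the setting of Corollary 2, suppose that $\rho_{\mathcal X}(\operatorname{gap}_{f_\rho}\le t)\le a_qt^q$ for all $t>0$. With confidence $1-\delta$,

$$R(c_{f_{\mathbf z,\hat\lambda}})-R(c_{f_\rho})\le a_q\Big(17\kappa\,c^{\frac1{\beta+1}}r_n^{\frac\beta{\beta+1}}\Big)^{q+1}.$$

*Proof:* Let $t$ be the quantity in parentheses. By (7) and (8), the two rules disagree only where $\operatorname{gap}_{f_\rho}\le t$, and the conditional excess risk at those points is at most $t$. ∎

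*Remark 4:* Proposition 1 needs no assumption on $f_\rho$. Unlike the bound for sign vectors in [12], neither estimate contains an explicit factor of $d$.

## 5. Conclusion

For bounded kernels and bounded outputs, the optimal sample error bound of RLS holds along the entire regularization path. The same event controls the standard iterative methods. For tame shapes, an operator modulus of continuity gives the worst-case sample error up to constants, and for all shapes the best mean-square constant is an operator Lipschitz seminorm.

We have not optimized the constants in the confidence bounds. It remains open to find the largest class of filters for which a simultaneous bound like Theorem 1 holds.

## Appendix A. Proof of Theorem 1

**Lemma 1 (Pinelis [17, Theorem 3.4]):** Let $\xi,\xi_1,\dots,\xi_n$ be independent and identically distributed in a separable Hilbert space, with $\|\xi\|\le C$ and $\mathbb E\|\xi\|^2\le\sigma^2$. For $s>0$, with probability at least $1-2e^{-s}$,

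$$\Big\|\frac1n\sum_{i=1}^n\xi_i-\mathbb E\xi\Big\|\le\sigma\sqrt{\frac{2s}n}+\frac{2Cs}{3n}.$$

This is the usual inversion of the Bennett-type inequality in [17], for centered summands bounded by $2C$.

*Proof of Theorem 1:* Put $\ell=\log(256/\delta)$, $\varepsilon=\sqrt{\ell/n}$ and $\tau=\kappa^2\varepsilon^2$. If $\varepsilon\ge1/4$, the claim follows from (2). Assume $\varepsilon<1/4$.

*Step 1: spectral truncations.* For $0\le r\le\kappa^2$, let

$$u_r=\psi_r(T)b,\qquad\psi_r(t)=t^{-1}\mathbf 1\{t>\max(r,\tau)\}.$$

Then $u_{\kappa^2}=0$ and $Su_r=\mathbf 1\{SS^*>\max(r,\tau)\}Y$. These projections are nested, so $m(r)=\|Su_r\|_2^2$ lies in $[0,D^2]$ and

$$\|S(u_r-u_{r'})\|_2^2=|m(r)-m(r')|.$$

Each difference $h=u_r-u_{r'}$ lies in the spectral subspace $\{T>\tau\}$. Hence $\|h\|_K\le\|Sh\|_2/\sqrt\tau$ and $\|K_xh(x)\|_K\le\kappa\|Sh\|_2/\varepsilon$. By Lemma 1, with probability at least $1-2e^{-s}$,

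$$\|(T_{\mathbf x}-T)h\|_K\le\kappa\|Sh\|_2\Big(\sqrt{\frac{2s}n}+\frac{2s}{3n\varepsilon}\Big).\tag{9}$$

*Step 2: a maximal inequality.* We chain along the mass $m(r)$, in the spirit of [18]. For $j\ge0$, form nested partitions of $[0,D^2]$ into $4^j$ intervals of equal length. For each interval that meets the range of $m$, choose one representative $u_r$ with $m(r)$ in that interval. At level zero choose $u_{\kappa^2}=0$.

Let $\pi_j(r)$ be the representative of the level-$j$ interval containing $m(r)$. By Step 1, $\pi_j(r)\to u_r$ in $\mathcal H_K$. For $j\ge1$, there are at most $4^j$ differences $h=\pi_j(r)-\pi_{j-1}(r)$, and each has $\|Sh\|_2\le2^{1-j}D$.

Apply (9) to all these differences with $s_j=\log(4/\delta)+j\log8$. The total failure probability is at most $\sum_{j\ge1}2\cdot4^je^{-s_j}=\delta/2$. Since $\sum_{j\ge1}2^{-j}s_j=\ell$, summation and Jensen's inequality give

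$$\sup_r\|(T_{\mathbf x}-T)u_r\|_K\le2\big(\sqrt2+\tfrac23\big)\kappa D\varepsilon.$$

Lemma 1 with $s=\ell$ also gives $\|b_{\mathbf z}-b\|_K\le(\sqrt2+\frac16)\kappa D\varepsilon$, except with probability $\delta/128$. Define

$$W_r=b_{\mathbf z}-b-(T_{\mathbf x}-T)u_r.$$

With probability at least $1-\delta$,

$$\sup_r\|W_r\|_K\le6\kappa D\varepsilon.\tag{10}$$

This event does not involve the filter.

*Step 3: representation of the error.* We have $b_{\mathbf z}=W_0+T_{\mathbf x}u_0+(b-Tu_0)$. Therefore

$$f_{\mathbf z,g}-f_g=g(T_{\mathbf x})W_0+\big(\varphi(T_{\mathbf x})-\varphi(T)\big)u_0+\big(g(T_{\mathbf x})-g(T)\big)(b-Tu_0).\tag{11}$$

The vector $b-Tu_0=\mathbf 1\{T\le\tau\}S^*Y$ has norm at most $\sqrt\tau D$. So the last term of (11) has norm at most $2V(g)\kappa D\varepsilon$.

Put $a(s)=\varphi[s,\kappa^2]$, $a_r(s)=-\partial_r\varphi[s,r]$ and $E_r=\mathbf 1\{T\le r\}$. Then $g=a+\int_0^{\kappa^2}a_r\,dr$. We also have the following case of the double operator integral formula [19]:

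$$\varphi(T_{\mathbf x})-\varphi(T)=a(T_{\mathbf x})(T_{\mathbf x}-T)+\int_0^{\kappa^2}a_r(T_{\mathbf x})(T_{\mathbf x}-T)E_r\,dr.$$

For polynomial $\varphi$, it follows from $A^k-B^k=\sum_{i+j=k-1}A^i(A-B)B^j$ and from $q(T)=q(\kappa^2)-\int_0^{\kappa^2}q'(r)E_r\,dr$ for polynomials $q$. The general case follows by approximation in $C^2$.

Since $E_ru_0=u_0-u_r$, we have $W_0+(T_{\mathbf x}-T)E_ru_0=W_r$. The first two terms of (11) thus add up to

$$a(T_{\mathbf x})W_{\kappa^2}+\int_0^{\kappa^2}a_r(T_{\mathbf x})W_r\,dr.$$

By (10), this has norm at most $6V(g)\kappa D\varepsilon$. Adding the last term proves the theorem. ∎

## Appendix B. Proof of Theorem 2

We regard the sampling operator as a single operator on a space of random elements, and compare it with $S$ through a commutator estimate. The first lemma is a standard argument (see [14, Section 5]), included for completeness.

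**Lemma 2:** Let $A,B$ be self-adjoint operators with spectra in a compact interval $I$. Let $F\in C(I)$, and let $R$ be a bounded operator from the space of $A$ to that of $B$. For $\theta>0$,

$$\theta(1-\theta\|R\|)\,\|F(B)R-RF(A)\|\le\Omega_{F,I}\big(\theta\|BR-RA\|\big).$$

If $F$ is operator Lipschitz, then $\|F(B)R-RF(A)\|\le\|F\|_{\mathrm{OL}(I)}\|BR-RA\|$.

*Proof:* Put $Z=B\oplus A$ and $W=\begin{pmatrix}0&R\\-R^*&0\end{pmatrix}$, so that $e^{sW}$ is orthogonal. For bounded $X$,

$$e^{\theta W}Xe^{-\theta W}-X=\int_0^\theta e^{sW}[W,X]e^{-sW}\,ds.$$

The integrand is within $2s\|R\|\,\|[W,X]\|$ of $[W,X]$. So the norm of the left side lies between $\theta(1-\theta\|R\|)\|[W,X]\|$ and $\theta\|[W,X]\|$.

Use the upper estimate for $X=Z$ and the lower estimate for $X=F(Z)$. Since $\|[W,Z]\|=\|BR-RA\|$ and $\|[W,F(Z)]\|=\|F(B)R-RF(A)\|$, the first claim follows. The second follows by letting $\theta\to0$. ∎

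**Lemma 3:** Let $S:H\to L$ and $\hat S:\hat H\to\hat L$ be Hilbert space operators of norm at most $\kappa$. Let $J_1:H\to\hat H$ and $J_2:L\to\hat L$ be bounded, with $\hat SJ_1=J_2S$. Put $T=S^*S$, $\hat T=\hat S^*\hat S$ and

$$\Delta=\hat S^*J_2-J_1S^*,\qquad\Delta_g=g(\hat T)\hat S^*J_2-J_1g(T)S^*.$$

(a) If $\|J_1\|,\|J_2\|\le2$, then $\|\Delta_g\|\le8\,\Omega_{\chi,[-\kappa,\kappa]}(\|\Delta\|/4)$.

(b) If $M=\|\varphi\|_{\mathrm{OL}([0,\kappa^2])}<\infty$, then $\|\Delta_g\|\le M\|\Delta\|$.

*Proof:* For (a), take

$$A=\begin{pmatrix}0&S^*\\S&0\end{pmatrix},\qquad B=\begin{pmatrix}0&\hat S^*\\\hat S&0\end{pmatrix},\qquad R=J_1\oplus J_2.$$

The only nonzero block of $BR-RA$ is $\Delta$. The upper right block of $\chi(B)R-R\chi(A)$ is $\Delta_g$. Apply Lemma 2 with $\theta=1/4$.

For (b), let $P$ be the orthogonal projection onto $\ker\hat S$. For $\eta>0$, put

$$R=(\hat T+\eta)^{-1}\hat S^*J_2+PJ_1(T+\eta)^{-1}S^*,\qquad\Theta=\hat T(\hat T+\eta)^{-1}+P.$$

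Using $P\hat S^*=0$, $\varphi(\hat T)P=0$, $J_2S=\hat SJ_1$ and $\varphi(SS^*)=Sg(T)S^*$, we get

$$\varphi(\hat T)R-R\varphi(SS^*)=\Theta\Delta_g+\eta PJ_1g(T)(T+\eta)^{-1}S^*.$$

The last term has norm $O(\sqrt\eta)$. The same identity for $g\equiv1$ reads $\hat TR-RSS^*=\Theta\Delta+O(\sqrt\eta)$. Since $\|\Theta\|\le1$, Lemma 2 gives $\|\Theta\Delta_g\|\le M\|\Delta\|+O(\sqrt\eta)$. Finally, $\Theta$ tends strongly to the identity as $\eta\to0$. ∎

*Proof of Theorem 2:* Let $Q$ be a probability measure on $\mathcal Z^n$ that is absolutely continuous with respect to $\rho^n$. Put $\hat H=L^2(Q;\mathcal H_K)$ and $\hat L=L^2(Q;\mathcal Y^n)$, and let $\hat S$ act as $S_{\mathbf x}$ at each $\mathbf z$.

Let $J_1f$ be the constant function $f$. For bounded $h\in L^2$, let $(J_2h)(\mathbf z)=(h(z_i))_i$. Then $\hat SJ_1=J_2S$, and

$$(\Delta h)(\mathbf z)=\frac1n\sum_{i=1}^nK_{x_i}h(z_i)-\mathbb E[K_xh(z)],\qquad(\Delta_gY)(\mathbf z)=f_{\mathbf z,g}-f_g.$$

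*Step 1: the mean-square bound.* Take $Q=\rho^n$. Then $J_2$ extends to an isometry on $L^2$, and independence gives $\|\Delta\|\le\kappa/\sqrt n$. Lemma 3(b) yields (5).

*Step 2: conditioning.* If $\varepsilon\ge1$, then (4) follows from (2), because $\chi(0)=0$ and $\|g\|_\infty\le M$. Assume $\varepsilon<1$, and let $Q$ be $\rho^n$ conditioned on an arbitrary event of probability at least $\delta$. It suffices to bound $\|\Delta_gY\|_{\hat H}$ by the right side of (4). The event on which (4) fails then cannot have probability $\delta$ or more.

Under $Q$, the inequality of Lemma 1 with $s=\log(2/\delta)+w$ fails with probability at most $e^{-w}$. Its left side is therefore stochastically dominated by its right side with $w$ a standard exponential variable. For this random $s$,

$$(\mathbb Es^2)^{1/2}\le\log(2/\delta)+\sqrt2\le\log(9/\delta).$$

So the deviation in Lemma 1 has $L^2(Q)$ norm at most $\sqrt2\sigma\varepsilon+\frac23C\varepsilon^2$.

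Apply this to $\xi=K_xh(z)$, and to $\xi=|h(z)|^2$ with $\sigma=\|h\|_2\|h\|_\infty$. With $\nu(h)=\|h\|_2+\varepsilon\|h\|_\infty$, we obtain

$$\|\Delta h\|\le\sqrt2\,\kappa\varepsilon\,\nu(h),\qquad\|J_2h\|\le\nu(h).\tag{12}$$

*Step 3: the upper part of the spectrum.* Put $\tau=\kappa^2\varepsilon^2$ and $\Omega=\Omega_{\chi,[-\kappa,\kappa]}(\kappa\varepsilon)$. Let $H_+$ and $L_+$ be the spectral subspaces $\{T>\tau\}$ and $\{SS^*>\tau\}$. Then $SH_+=L_+$ and $S^*L_+=H_+$.

If $h=Sf$ with $f\in H_+$, then $\|h\|_\infty\le\kappa\|f\|_K\le\|h\|_2/\varepsilon$, so $\nu(h)\le2\|h\|_2$. By (12), the restrictions to $L_+$ satisfy $\|J_2\|\le2$ and $\|\Delta\|\le2\sqrt2\kappa\varepsilon$.

Let $Y_+$ be the projection of $Y$ onto $L_+$. Lemma 3, applied to $S:H_+\to L_+$, gives

$$\|\Delta_gY_+\|\le\min\{8D\Omega,\ 2\sqrt2M\kappa D\varepsilon\}.$$

*Step 4: the lower part of the spectrum.* The remainder $Y_0=Y-Y_+$ has $\|Y_0\|_2\le D$ and $\|Y_0\|_\infty\le D+D/\varepsilon$, so $\nu(Y_0)\le3D$. Also $\|S^*Y_0\|_K\le\kappa D\varepsilon$. By (12), $k=J_2Y_0$ satisfies

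$$\|k\|\le3D,\qquad\|\hat S^*k\|\le(1+3\sqrt2)\kappa D\varepsilon.$$

Since $\|g\|_\infty\le M$, it follows that $\|\Delta_gY_0\|\le(2+3\sqrt2)M\kappa D\varepsilon$.

Next, subadditivity gives $|\chi(v)|\le(1+|v|/(\kappa\varepsilon))\Omega$. Hence

$$\|g(\hat T)\hat S^*k\|=\big\|\chi\big((\hat S\hat S^*)^{1/2}\big)k\big\|\le\Omega\Big(\|k\|+\frac{\|\hat S^*k\|}{\kappa\varepsilon}\Big)\le(4+3\sqrt2)D\Omega.$$

Since $Y_0$ lies in the subspace $\{SS^*\le\tau\}$, we also have $\|g(T)S^*Y_0\|_K\le D\Omega$.

Adding the bounds of Steps 3 and 4 gives the constants $13+3\sqrt2<18$ and $2+5\sqrt2<10$. ∎

## Appendix C. Proof of Theorem 3

The function $\chi$ associated with $g_\lambda$ is $\lambda^{-1/2}\chi(v/\sqrt\lambda)$, and $\log(9/\delta)\le4\log(1/\delta)$ for $\delta\le1/8$. So (i) follows from (4) and subadditivity. We now prove (ii). The constants $C$ depend only on $g$.

*Step 1: localization.* Choose $0<\alpha<\alpha'<\gamma'<\gamma$ so that $g_1$ is supported in $[\alpha',\gamma']$ and $g$ is not constant on $I=[\alpha,\gamma]$. This is possible because $g\not\equiv0$ and $g(t)\to0$ as $t\to\infty$.

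Put $\omega=\Omega_{g,I}$. By subadditivity, $\varepsilon\le C\omega(\varepsilon)$ for $\varepsilon\le1$. The function $g_0(t)=\chi_0(\sqrt t)/\sqrt t$ is operator Lipschitz on $I$. Hence $\Omega_{g_1,I}(\varepsilon)\le C\omega(\varepsilon)$ for $\varepsilon\le1$.

Take a smooth even function $q:\mathbb R\to I$ that is nondecreasing on $[0,\infty)$, constant for large $|v|$, and equal to $v^2$ when $v^2\in[\alpha',\gamma']$. Take a smooth compactly supported $\zeta$ with $\zeta(v)=v$ for $v^2\le\gamma'$. Then

$$\chi=\chi_0+\zeta\cdot(g_1\circ q).$$

The rules of Section 2.3 for $\varepsilon\le1$, and boundedness of $\chi$ for $\varepsilon>1$, give

$$\Omega_{\chi,\mathbb R}(\varepsilon)\le C\,\omega(\min\{\varepsilon,1\})\qquad\text{for all }\varepsilon>0.\tag{13}$$

*Step 2: two distributions.* Set $c_1=1/(2\gamma)$ and

$$p=\frac{\alpha\lambda}{\kappa^2}\le\frac12,\qquad\theta=\min\left\{1,\sqrt{\frac{\log(1/(4\delta))}{np}}\right\},\qquad\eta=\frac{\alpha\theta}2.$$

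Choose symmetric $d\times d$ matrices $B,B'$ with spectra in $I$, and a unit vector $v$, such that

$$\|B'-B\|\le\eta,\qquad|(g(B')-g(B))v|\ge\omega(\eta)/2.$$

Put $X=(B'-B)/\eta$. On $\mathcal X=\{0,+,-\}$, define positive semidefinite matrices $\Psi(x)$ by

$$\Psi(\pm)^2=\frac{\kappa^2}2(1\pm X),\qquad\Psi(0)^2=\frac\lambda{1-p}\Big(B-\frac\alpha2\Big).$$

Let $K(x,x')=\Psi(x)\Psi(x')$, so that $\|K(x,x)\|\le\kappa^2$. Since $\Psi(0)$ is invertible, the map $w\mapsto\Psi(\cdot)w$ identifies $\mathbb R^d$ isometrically with $\mathcal H_K$, and $K_x=\Psi(x)$.

Both distributions give mass $1-p$ to the point $0$. The points $\pm$ have masses $p/2$ under $\rho$ and $p(1\pm\theta)/2$ under $\rho'$. Under both, the output is $0$ at $\pm$, and at the point $0$ it is

$$y_0=\tfrac12D\sqrt{\alpha\lambda}\,\big((1-p)\Psi(0)\big)^{-1}v.$$

We have $|y_0|\le D$, because $(1-p)^2\Psi(0)^2\succeq\alpha\lambda/4$.

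Direct computation gives $T=\lambda B$ under $\rho$ and $T=\lambda B'$ under $\rho'$, while $b=\frac12D\sqrt{\alpha\lambda}\,v$ under both. The two values of $f_\lambda$ are therefore at distance at least

$$s=\frac{D\sqrt\alpha}{4\sqrt\lambda}\,\omega(\eta).$$

*Step 3: testing.* The Kullback–Leibler divergence of $\rho'$ from $\rho$ is at most their chi-square divergence $p\theta^2$. By the Bretagnolle–Huber inequality [20, Chapter 2], every event $\mathcal A$ satisfies

$$\rho^n(\mathcal A)+\rho'^n(\mathcal A^c)\ge\tfrac12e^{-np\theta^2}\ge2\delta.$$

Let $\mathcal A$ be the event that $\tilde f_{\mathbf z}$ is at distance at least $s/2$ from the value of $f_\lambda$ under $\rho$. On $\mathcal A^c$, its distance from the value under $\rho'$ is at least $s/2$. So under one of the distributions, the error is at least $s/2$ with probability at least $\delta$.

Finally, $\log(1/(4\delta))\ge\frac13\log(1/\delta)$ for $\delta\le1/8$, so

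$$\min\left\{1,\kappa\sqrt{\frac{\log(1/\delta)}{n\lambda}}\right\}\le C\eta.$$

By (13) and subadditivity, $s/2\ge c_2\mathcal R$. ∎

## Appendix D. Proof of Theorem 4

The upper bound in (6) follows from (5). The lower bound follows from the probability statement by letting $\delta\to0$ and $M'\uparrow\|\varphi\|_{\mathrm{OL}([0,\infty))}$. We prove that statement, and by rescaling we take $\kappa=D=1$.

*Step 1: a nearly extremal matrix.* Choose positive semidefinite $m\times m$ matrices with $\|\varphi(B)-\varphi(B')\|>M'\|B-B'\|$. After a small perturbation, the eigenvalues $s_i$ of $B$ and $t_j$ of $B'$ are $2m$ distinct positive numbers. Put

$$\Phi_{ij}=\frac{\varphi(s_i)-\varphi(t_j)}{s_i-t_j}.$$

With respect to the two eigenbases, the matrix of $\varphi(B)-\varphi(B')$ is the entrywise product of $\Phi$ and the matrix of $B-B'$. Every contraction is a convex combination of orthogonal matrices. So there are an orthogonal matrix $U$ and a unit vector $v$ such that

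$$w_i=\sum_j\Phi_{ij}U_{ij}v_j\qquad\text{satisfies}\qquad|w|>M'.$$

After perturbing $v$, the unit vector $a=Uv$ has no zero entry.

*Step 2: the kernel.* For small $\lambda$, let $N_i=\lfloor(1-\sqrt\lambda)a_i^2/(\lambda s_i)\rfloor$. Let $x=(\iota,\sigma)$, where $\mathbb P(\iota=i)=a_i^2$ and $\sigma$ is an independent uniform vector of $\max_iN_i$ signs. Let $y=1$. The functions

$$e_j(x)=\frac{U_{\iota j}}{a_\iota},\qquad\psi_{ik}(x)=\frac{\mathbf 1\{\iota=i\}\,\sigma_k}{a_i}\quad(1\le k\le N_i)$$

are orthonormal in $L^2(\rho_{\mathcal X})$, and $\sum_jv_je_j=1=f_\rho$. Define

$$K(x,x')=\lambda\sum_jt_je_j(x)e_j(x')+\lambda\sum_{i,k}s_i\psi_{ik}(x)\psi_{ik}(x').$$

For small $\lambda$, $K(x,x)\le O(\lambda)+1-\sqrt\lambda\le1$.

The functions $\sqrt{\lambda t_j}\,e_j$ and $h_{ik}=\sqrt{\lambda s_i}\,\psi_{ik}$ form an orthonormal basis of $\mathcal H_K$. They are eigenvectors of $T$, with eigenvalues $\lambda t_j$ and $\lambda s_i$. Since there is no noise, $f_{\mathbf z,\lambda}=\varphi(T_{\mathbf x}/\lambda)f_\rho$. The limit $f_\lambda=\varphi(T/\lambda)f_\rho$ is orthogonal to every $h_{ik}$.

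*Step 3: linearization.* Fix $\lambda$ and put $\epsilon_n=\|T_{\mathbf x}-T\|$. Since $\mathcal H_K$ is finite-dimensional, $\epsilon_n=O_P(n^{-1/2})$. We claim that

$$\langle h_{ik},\varphi(T_{\mathbf x}/\lambda)e_j\rangle_K=\lambda^{-1}\Phi_{ij}\langle h_{ik},T_{\mathbf x}e_j\rangle_K+o(\epsilon_n)\qquad\text{as }\epsilon_n\to0.\tag{14}$$

Subtract from $t\mapsto\varphi(t/\lambda)$ its affine interpolant at the nodes $\lambda s_i$ and $\lambda t_j$. The interpolant produces the main term. The remainder $F$ is continuous and vanishes at both nodes.

Expand $\langle h_{ik},F(T_{\mathbf x})e_j\rangle_K$ in an orthonormal eigenbasis of $T_{\mathbf x}$. An eigenpair $(\mu,\xi)$ contributes $F(\mu)\langle h_{ik},\xi\rangle_K\langle\xi,e_j\rangle_K$, and

$$|\mu-\lambda s_i|\,|\langle h_{ik},\xi\rangle_K|\le\epsilon_n,\qquad|\mu-\lambda t_j|\,|\langle\xi,e_j\rangle_K|\le\epsilon_n\|e_j\|_K.$$

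Each $\mu$ is within $\epsilon_n$ of an eigenvalue of $T$. If that eigenvalue is a node, then $F(\mu)=o(1)$ and one of the inner products is $O(\epsilon_n)$. Otherwise both inner products are $O(\epsilon_n)$. This proves (14).

*Step 4: the limit law.* We have

$$\langle h_{ik},T_{\mathbf x}e_j\rangle_K=\sqrt{\lambda s_i}\,\frac{U_{ij}}{a_i}\cdot\frac1n\sum_{l=1}^n\psi_{ik}(x_l).$$

Multiplying (14) by $v_j$ and summing over $j$ gives

$$\lambda\sqrt n\,\langle h_{ik},f_{\mathbf z,\lambda}-f_\lambda\rangle_K=\sqrt{\lambda s_i}\,\frac{w_i}{a_i}\cdot\frac1{\sqrt n}\sum_{l=1}^n\psi_{ik}(x_l)+o_P(1).$$

By Bessel's inequality, $\lambda^2n\|f_{\mathbf z,\lambda}-f_\lambda\|_K^2$ is at least the sum of the squares of these quantities. By the central limit theorem, that sum converges in distribution, as $n\to\infty$, to

$$Z_\lambda=\sum_{i=1}^mw_i^2\,\frac{\lambda s_i}{a_i^2}\sum_{k=1}^{N_i}G_{ik}^2,$$

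where the $G_{ik}$ are independent standard normal variables.

As $\lambda\to0$, we have $N_i\to\infty$ and $\lambda s_iN_i/a_i^2\to1$, so $Z_\lambda\to|w|^2>M'^2$ in probability. For every sufficiently small $\lambda$, therefore, $\mathbb P(Z_\lambda>M'^2)>1-\delta$. The portmanteau theorem gives the claim for all large $n$. ∎
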